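# A Nonparametric Approach to Identifying Competitive Adsorption Isotherms from One Uncalibrated Chromatogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** In preparative chromatography, competitive adsorption isotherms are commonly obtained by fitting a prescribed formula to the summed signal at the column outlet. The isotherm of $N$ solutes consists of $N$ functions of $N$ variables, whereas the signal is one function of time. We prove that the signal nevertheless determines the whole isotherm, with no formula assumed. In the equilibrium-dispersive model, for every real-analytic isotherm with distinct Henry constants, any stretch of one chromatogram recorded after the injection determines the isotherm, the nonlinear calibration of the detector, the Péclet number and the least number of solutes. The injection need not be known. Within the range of doses for which the direct problem is regular, only countably many doses and Péclet numbers are excluded. The result extends to gradient elution. It yields nonparametric posterior consistency, and we show that no polynomial minimax rate is possible when $N\ge2$.

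## 1. Introduction

Preparative liquid chromatography separates a mixture by pumping it through a column that retains its solutes to different degrees. At high concentrations the solutes compete for the adsorbent. This competition is described by the *adsorption isotherm*, which must be known before a separation can be simulated or optimized (Guiochon and Lin, 2003).

The inverse method obtains the isotherm by matching simulated and measured outlet profiles (James and Sepúlveda, 1994; Felinger, Zhou and Guiochon, 2003). Usually only the total response of all solutes is recorded (Zhang et al., 2016), and the calibration of the detector is a further obstacle (Cornel et al., 2010). Su, Yao, Li and Zhang (2023) gave a Bayesian treatment of the bi-Langmuir model based on one chromatogram. Their consistency theorem assumes that the parameters are identified. They found many parameter values that fit almost equally well, and left identifiability to further study of the forward model.

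This paper answers the underlying question without choosing an isotherm model. We show that one chromatogram determines an arbitrary analytic isotherm of any number of solutes. This remains true when the dispersion, the injection profile and the nonlinear response of the detector are all unknown. We exclude countably many values of two operating conditions. Apart from the distinctness of its Henry constants, the isotherm is subject to no genericity condition.

Uniqueness for related problems has been studied before. For one solute, Evseev and Lukshin (2002) prove uniqueness of the isotherm in a kinetic model, and Knabner et al. (2005) develop shape-free identification from breakthrough curves. Kian and Uhlmann (2023) recover a general semilinear term, but from a Dirichlet-to-Neumann map, that is, from infinitely many experiments. A single time trace suffices for scalar *linear* equations (Pierce, 1979; Feizmohammadi, 2025). Boullé et al. (2026) prove a zero-one law for identifying nonlinear systems from one experiment, with finitely many unknown coefficients and the entire solution observed. To our knowledge, no earlier result determines a multicomponent isotherm of unspecified form from the summed signal.

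Our proof borrows three ideas. The first is the long-time expansion of dissipative equations due to Foias and Saut (1987). The second is the measurement of a nonlinearity through its combination tones (Boyd, Tang and Chua, 1983). In that work the experimenter chooses independent frequencies. Here the decay rates of the column play their role, and we prove their independence with the third ingredient, the transcendence theorem of Ax (1971).

Section 2 describes the model. Section 3 states the main results and the strategy. Section 4 treats Langmuir isotherms and gradient elution, and Section 5 concludes. Complete proofs are in the supplementary material that follows.

## 2. Modeling of an uncalibrated chromatographic run

### 2.1. Mathematical background

Consider a column with length $L$, velocity $u$, dispersion coefficient $D_a$ and phase ratio $F$. Its Péclet number is $P=uL/D_a$ and its dead time is $T_0=L/u$. For an isotherm $q=(q_1,\dots,q_N)$, put
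$$\beta(c)=PT_0\,\bigl(c+Fq(c)\bigr).$$
When $T_0$ and $F$ are known, $P$ and $\beta$ determine $q$. After the column is scaled to $[0,1]$, the mass balance with Danckwerts boundary conditions is
$$
\begin{cases}
\partial_t\beta(C)+PC_x=C_{xx}, & 0<x<1,\ t>0,\\
PC-C_x=Ph(t), & x=0,\\
C_x=0, & x=1,\\
C=g, & t=0.
\end{cases}\tag{2.1}
$$
Here $C=(C_1,\dots,C_N)$, and the injection $h$ vanishes after some time $\tau$. The detector records
$$R(t)=\Psi\bigl(C(1,t)\bigr).$$
Su et al. (2023) consider $N=2$, a bi-Langmuir $q$, and $\Psi(c)=c_1+c_2$. We call $\theta=(N,P,\beta,\Psi,g,h)$ an *experiment* and treat all its entries as unknown.

### 2.2. A statistical model

Let $\mathcal T\subset(\tau,\infty)$ be a compact interval of positive length, with equally spaced points $t_1,\dots,t_n$. The observations are
$$r_l=R_\theta(t_l)+\epsilon_l,\qquad \epsilon_l\ \text{i.i.d. } N(0,\sigma_\epsilon^2).$$
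For a prior $\Pi$ and a fixed $\lambda>0$, we consider
$$\Pi(d\theta\mid r)\propto\exp\Bigl\{-\lambda\sum_{l=1}^n\bigl(r_l-R_\theta(t_l)\bigr)^2\Bigr\}\,\Pi(d\theta).$$
The posterior of Su et al. (2023), conditioned on the noise variance, has this form.

### 2.3. Difficulties in identification

The system (2.1) has no comparison principle in general. Since only one run is observed, we also cannot differentiate the data with respect to the injection.

Two obstructions are unavoidable. First, a merely smooth isotherm can be altered away from the concentrations visited by the run, and for $N\ge3$ these form only a surface. Some rigidity, such as analyticity, is therefore needed. Second, suppose that two solutes have the same linear isotherm and the same feed. Then $C_1=C_2$, and adding a multiple of $c_1(c_1-c_2)$ to $q_1$ leaves the solution unchanged. Equal Henry constants $\partial_iq_i(0)$ must therefore be excluded.

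## 3. Methodology

### 3.1. Identification from one run

Let $E_T=H^1(0,T;L^2)\cap L^2(0,T;H^2)$, which embeds in $C([0,T];H^1)$. An experiment is *admissible* if it satisfies the following assumptions.

- **(A.1)** The map $\beta$ is real analytic on a connected open set $\Omega\subset\mathbb R^N$ containing $0$, and the eigenvalues of $\beta'(c)$ have positive real part there. Near $0$, $\beta_i$ vanishes when $c_i=0$. Thus $\beta_i(c)=c_i/\gamma_i+Q_i(c)$, where $\gamma_i>0$ and $Q_i=O(|c|^2)$ is divisible by $c_i$.
- **(A.2)** The $\gamma_i$ are distinct. We label the solutes so that $\gamma_1<\dots<\gamma_N$.
- **(A.3)** The function $\Psi$ is real analytic on $\Omega$, and $\Psi(c)=c_1+\dots+c_N+O(|c|^2)$.
- **(A.4)** We have $g\in H^1(0,1)$ and $h\in H^{1/4}(0,\tau)$. Problem (2.1) has a solution with values in $\Omega$ that belongs to every $E_T$, and $\|C(\cdot,t)\|_{H^1}\to0$ as $t\to\infty$.

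Assumption A.1 says that the system is parabolic and that an absent solute is not adsorbed. Assumption A.2 says that the Henry constants differ. The normalization in A.3 is a choice of units: each solute is measured by the signal it gives at high dilution. Without calibration, these units cannot be inferred. Assumption A.4 says that the run exists and that the column empties. It allows rectangular injections.

An admissible experiment $\theta$ is called *identifying* if the following holds. Whenever an admissible $\tilde\theta$ satisfies $\tilde R=R$ on some open interval after the end of both injections,

- (a) $\tilde P=P$;
- (b) $\tilde N\ge N$, and each $\gamma_i$ equals one of the $\tilde\gamma_j$;
- (c) with the concentrations of the other $\tilde N-N$ solutes set to zero, $\tilde\beta=\beta$ and $\tilde\Psi=\Psi$ near $0$.

By analytic continuation, (c) then holds on every connected open set containing $0$ on which both sides are defined. Thus $N$ is the least number of solutes that explains the record, and all explanations with $N$ solutes have the same $P$, $\beta$ and $\Psi$. Equality cannot be required in (b), because $\tilde\theta$ may contain solutes that were never injected.

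A *feed* is a pair $(g,h)$ with $g$ constant and $h\in H^{1/4}(0,\tau)$, such that for each $i$ the entries $g_i$ and $h_i$ are nonnegative and not both identically zero. For a *dose* $s\in\mathbb R^N$, let $\theta_s$ be the experiment with data $(s_ig_i,s_ih_i)_{i\le N}$. Let $\mathcal S$ be the connected component of $0$ in the set of doses satisfying A.4, and put
$$s^*=\sup\{a\ge0:(a',\dots,a')\in\mathcal S\text{ for all }a'\in[0,a]\}.$$

**Theorem 3.1.** *There is a countable set $\mathcal P_0\subset(0,\infty)$ with the following property. Let $P\notin\mathcal P_0$ and $N\ge1$. Let $\beta$ and $\Psi$ be any functions satisfying A.1–A.3, and let $(g,h)$ be any feed.*

*(i) The set $\mathcal S$ is open, so $s^*>0$.*

*(ii) The experiment $\theta_s$ is identifying for Lebesgue-almost every $s\in\mathcal S$.*

*(iii) The experiment $\theta_{(a,\dots,a)}$ is identifying for all but countably many $a\in(0,s^*)$.*

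The set $\mathcal P_0$ is the same for all isotherms. No exception is made for the competing experiment $\tilde\theta$, whose Péclet number, initial state and injection are arbitrary. The dose need not be small: Section 4 gives examples with $s^*=\infty$.

### 3.2. Strategy of the proof

After the injection, $R$ has an asymptotic expansion in decaying exponentials. Its exponents are sums of the rates $\gamma_i\mu_k$, where the $\mu_k$ are the eigenvalues of the column. Outside $\mathcal P_0$, the $\mu_k$ are algebraically independent. Whatever the Henry constants are, an exponent built from high modes then reveals which modes produced it. For the doses in the theorem, all modes are excited.

It remains to decide whether a given combination tone comes from the detector or from the isotherm, and in the latter case from which solute. We let one participating mode tend to infinity. The tone then becomes nearly resonant for exactly one solute, whose contribution dominates all the others. An induction recovers every Taylor coefficient of $\beta$ and $\Psi$.

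### 3.3. Bayesian approach and its limits

Fix $N$, $\tau$ and a connected open set $\mathcal O\subset\mathbb C^N$. Let $\Theta$ be a set of admissible experiments with $\Omega\subset\mathcal O$, whose $\beta$ and $\Psi$ are bounded and holomorphic on $\mathcal O$. We use the supremum norm on $\mathcal O$ for these functions, and the norms in A.4 for $g$ and $h$. Write
$$d(\theta,\theta^*)=|P-P^*|+\sup_{\mathcal O}|\beta-\beta^*|+\sup_{\mathcal O}|\Psi-\Psi^*|.$$

**Theorem 3.2.**

*(i) Suppose that $\Theta$ is compact, and that the true experiment $\theta^*$ is identifying and lies in the support of a prior $\Pi$ on $\Theta$. Then, for every $\delta>0$,*
$$\Pi\bigl(d(\theta,\theta^*)\ge\delta\mid r\bigr)\to0\quad\text{in probability.}$$

*(ii) Fix an admissible experiment and an open ball $\mathcal B\subset\mathbb C^N$ containing the closure of the range of $C$. Let $\mathcal F_\varepsilon$ consist of the real polynomial maps $f=O(|c|^2)$ with $f_i$ divisible by $c_i$ and $\sup_{\mathcal B}|f|\le\varepsilon$. For small $\varepsilon$, replacing $\beta$ by $\beta+f$ preserves admissibility, after shrinking $\Omega$. Suppose that only $f$ is unknown. For every real ball $B$ there is a constant $K$ such that, for large $n$,*
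$$\inf_{\hat f}\ \sup_{f\in\mathcal F_\varepsilon}\mathbb E_f\sup_B|\hat f-f|\ \ge\ \exp\{-K(\log n)^{1/N}\}.$$

Part (i) gives consistency without an isotherm formula or a calibration curve. Part (ii) shows that, once two solutes compete, the minimax risk exceeds every negative power of $n$. The proof is in Section S6.

## 4. Application to standard isotherms

### 4.1. Case 1: Multi-Langmuir isotherms

Consider finitely many sites $j$, with positive coefficients:
$$q_i(c)=\sum_j\frac{a_{j,i}\,c_i}{1+b_j\cdot c}.$$
Given weights $G_1,\dots,G_N>0$, put
$$v_{j,i}=\frac{b_{j,i}}{\sqrt{G_ia_{j,i}}},\qquad \kappa_j=\frac12\Bigl(1+\frac{|v_j|}{\min_iv_{j,i}}\Bigr).$$

**Proposition 4.1.** *Let $h$ be piecewise $C^1$, and suppose that for some weights*
$$F\sum_j\frac{(\kappa_j-1)^2}{4\kappa_j}\,a_{j,i}<1,\qquad i=1,\dots,N.\tag{4.1}$$
*Then A.1 holds on a neighborhood of $[0,\infty)^N$, and $\mathcal S\supset[0,\infty)^N$.*

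The condition always holds for $N=1$. The two-solute example of Su et al. (2023) has $F=0.7806$ and
$$a_I=(2,4),\quad a_{II}=(1,2),\quad b_I=(0.1,0.2),\quad b_{II}=(0.05,0.1).$$
With $G=(1,2)$, both $\kappa_j$ equal $(1+\sqrt2)/2$, and the left side of (4.1) is below $0.05$. Hence $s^*=\infty$. Outside the exceptional operating conditions, one chromatogram distinguishes this isotherm from every other admissible isotherm of two solutes. Partial fractions then give its eight parameters, up to exchanging the sites.

### 4.2. Case 2: Gradient elution

In gradient elution, the isotherm $q(c,\varphi)$ also depends on the fraction $\varphi$ of an unretained modifier. Suppose that this dependence is analytic and that $\varphi$ obeys (2.1) with zero isotherm. Initially $\varphi=\varphi_0$. The inlet program takes values in $[\varphi_0,\varphi_1]$ and equals $\varphi_1>\varphi_0$ after time $\tau$.

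Treat $C_0=\varphi_1-\varphi$ as one more solute. If $P$, $T_0$ and the program are known, then $C_0(1,t)$ is known. We add it to the record of a detector that gives no signal for the modifier alone, which restores A.3. Assumption A.2 holds if the Henry constants at $\varphi_1$ are positive and distinct.

By Theorem 3.1(ii), for almost every gradient height and sample dose in $\mathcal S$, one run determines $q(c,\varphi)$ at every modifier level. No retention law has to be assumed. Suppose, moreover, that $q$ is multi-Langmuir and that (4.1) holds with fixed weights on $[\varphi_0,\varphi_1]$. For piecewise $C^1$ inlet profiles, Section S7 shows that $\mathcal S\supset[0,1]\times[0,\infty)^N$.

## 5. Conclusion

One uncalibrated chromatogram determines an analytic competitive isotherm. A parametric model is therefore unnecessary for uniqueness, although Theorem 3.2(ii) shows that some further restriction is needed for polynomial accuracy.

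The result has three limitations. We do not know whether the countable exceptions are necessary, and we cannot certify any particular Péclet number. Assumption A.4 is verified only for small doses and under (4.1). Finally, the proof continues the record analytically into its far tail, so it gives neither a practical algorithm nor an upper bound on the rate.

## Supplementary material

Throughout, $K$ denotes a constant that may change from line to line.

### S1. The direct problem

We use the following case of Denk, Hieber and Prüss (2007, Theorem 2.1). Let $B(x,t)$ be a continuous matrix function whose eigenvalues have positive real part. Then
$$w\mapsto\bigl(Bw_t+Pw_x-w_{xx},\ (Pw-w_x)|_{x=0},\ w_x|_{x=1},\ w|_{t=0}\bigr)\tag{S.1}$$
is an isomorphism from $E_T$ onto $L^2\times H^{1/4}\times H^{1/4}\times H^1$. Their Lopatinskii–Shapiro condition holds here. Indeed, for $\operatorname{Re}z\ge0$ and $z\ne0$, the decaying solutions of $v''=zBv$ are $e^{-y\sqrt{zB}}v(0)$, and $\sqrt{zB}$ is invertible.

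The map remains an isomorphism if we add a term $bw$ with $b\in L^2((0,1)\times(0,T))$. This term is compact, because $E_T$ embeds compactly in the continuous functions. An element of the kernel satisfies
$$\|w(t)\|_\infty^2\le K\int_0^t\|b(t')\|_{L^2}^2\|w(t')\|_\infty^2\,dt',$$
and so vanishes by Gronwall's inequality.

**Lemma S1.** *A solution $C\in E_T$ with values in $\Omega$ is unique. It persists under small changes of $(P,g,h)$, and under small perturbations of $\beta$ that are bounded and holomorphic on a fixed complex neighborhood of its range. It depends analytically on these parameters. For $\tau<t<T$, the state $C(\cdot,t)\in H^1$ is analytic jointly in $t$ and the parameters.*

*Proof.* The difference of two solutions lies in the kernel above, with $B=\beta'(C)$ and $|b|\le K|\tilde C_t|$. The linearization of (2.1) is (S.1) with the extra term $\beta''(C)[C_t,w]$, so the analytic implicit function theorem applies.

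For analyticity in time we use the parameter trick of Angenent (1990). The function $C(x,\tau+at)$ solves the problem with $\beta/a$ in place of $\beta$, no injection, and initial state $C(\cdot,\tau)$. Its value at $t=1$ is therefore analytic in $a$. ∎

### S2. The spectrum of the column

Let $\mathcal L=-\partial_x^2+P\partial_x$, with boundary conditions $v'(0)=Pv(0)$ and $v'(1)=0$. It is self-adjoint and positive in $H=L^2(e^{-Px}dx)$, with form domain $H^1$. Put $p=P/2$. Its eigenvalues and eigenfunctions are
$$\mu_k=\omega_k^2+p^2,\qquad \phi_k(x)=e^{p(x-1)}\Bigl(\cos\omega_k(1-x)+\frac p{\omega_k}\sin\omega_k(1-x)\Bigr),$$
where $\omega_k>0$ solves
$$\omega_k=(k-1)\pi+2\arctan(p/\omega_k)=k\pi-2\arctan(\omega_k/p).\tag{S.2}$$
Each $\mu_k$ is analytic in $P>0$. We have $\phi_k(1)=1$, $\phi_k(0)=(-1)^{k-1}e^{-p}$ and $\|\phi_k\|_H^2\to e^{-P}/2$.

**Lemma S2.** *Outside a countable set $\mathcal P_0$ of values of $P$, the numbers $\mu_1,\mu_2,\dots$ are algebraically independent over $\mathbb Q$.*

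*Proof.* Ax (1971) proved the following. If $y_1,\dots,y_m\in\varepsilon\mathbb C[[\varepsilon]]$ are linearly independent over $\mathbb Q$, then the $y_k$ and $e^{y_k}$ generate a field of transcendence degree at least $m$ over $\mathbb C(\varepsilon)$.

Take $\varepsilon=1/p$ and $y_k=\mathrm i(\omega_k-k\pi)$. Let $v(z,\varepsilon)$ be the analytic solution of $v+2\varepsilon\arctan v=z$ near the origin. It is odd in $z$, and $v(z,0)=z$. By (S.2),
$$\omega_k-k\pi=-2\arctan v(k\pi\varepsilon,\varepsilon)=\sum_{j\text{ odd}}e_j(\varepsilon)(k\pi\varepsilon)^j,$$
where $e_j$ does not depend on $k$ and $e_j(0)\ne0$.

If rational numbers $n_1,\dots,n_m$ are not all zero, there is a least odd $j$ with $\sum n_kk^j\ne0$. Then $\sum n_ky_k$ has order exactly $\varepsilon^j$. Thus the $y_k$ are linearly independent. Moreover,
$$e^{y_k}=\frac{1-\mathrm i\varepsilon\omega_k}{1+\mathrm i\varepsilon\omega_k}\in\mathbb C(\varepsilon,y_k).$$
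By Ax's theorem the $y_k$, and hence the $\mu_k$, are algebraically independent over $\mathbb C(\varepsilon)$.

Every nonzero rational polynomial in the $\mu_k$ is therefore a nonzero analytic function of $P$. There are countably many such polynomials, and each has countably many zeros. ∎

**Lemma S3.** *Let $P,\tilde P,\vartheta>0$. Unless $\tilde P=P$ and $\vartheta=1$, the set*
$$\{k:\vartheta^2\mu_k(P)=\mu_l(\tilde P)\text{ for some }l\}$$
*has density zero.*

*Proof.* By (S.2), for large $k$ we have $\sqrt{\mu_k}=\Phi_P(\pi(k-1))$. Here $\Phi_P(y)=y+O(1/y)$ is a Laurent series convergent for large $y$, and
$$\Phi_P(y)^2=y^2+p(p+4)-\tfrac43p^2(p+3)\,y^{-2}+O(y^{-4}).$$
Write $\Phi_{\tilde P}^{-1}(\vartheta\Phi_P(y))=\vartheta y+e(y)$, where $e$ is analytic at infinity and vanishes there.

If $e\equiv0$, comparing coefficients gives
$$\vartheta^2p(p+4)=\tilde p(\tilde p+4),\qquad \vartheta^4p^2(p+3)=\tilde p^2(\tilde p+3).$$
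Since $(p+3)/(p+4)^2$ is strictly decreasing, it follows that $\tilde p=p$ and $\vartheta=1$.

Otherwise $e$ is strictly monotone for large $y$. Fix $d\ge1$. If large indices $k$ and $k+d$ both belong to the set, then with $y=\pi(k-1)$,
$$\vartheta\pi d+e(y+\pi d)-e(y)\in\pi\mathbb Z.$$
The difference $e(y+\pi d)-e(y)$ is nonzero and tends to zero, so this occurs only finitely often. Hence the set is finite or its gaps tend to infinity. ∎

### S3. The tail of a run

Let $\Sigma$ be the set of nonempty finite sums of the numbers $\gamma_i\mu_k$. It has finitely many elements below any bound. Hence formal series $\sum_{\Lambda\in\Sigma}e^{-\Lambda t}C_\Lambda(x,t)$, with each $C_\Lambda$ polynomial in $t$, can be multiplied and substituted into power series. The *exponents* of such a series are the $\Lambda$ with $C_\Lambda\ne0$.

**Lemma S4.** *For an admissible experiment, $C$ has a unique asymptotic expansion $\hat C$ of this form in $H^1$ as $t\to\infty$. Its coefficients lie in $D(\mathcal L)$, and*
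$$(\gamma_i^{-1}\partial_t+\mathcal L)\hat C_i=-\partial_tQ_i(\hat C).\tag{S.3}$$
*The expansion of $R$ is $\Psi(\hat C(1,t))$. Assumption A.4 persists under small changes of the dose, and under small perturbations $f=O(|c|^2)$ of $\beta$ as in Lemma S1. Each coefficient of $\hat C$ is analytic in the dose.*

*Proof.* For functions on $(0,1)\times(0,\infty)$, define spaces $X_\sigma$, $Y_\sigma$ and $Z_\sigma$ by the norms
$$\|w\|_{Y_\sigma}=\|e^{\sigma t}w\|_{L^2},\qquad \|w\|_{X_\sigma}=\|w_t\|_{Y_\sigma}+\|\mathcal Lw\|_{Y_\sigma},\qquad \|w\|_{Z_\sigma}=\|e^{\sigma t}w\|_\infty+\|w_t\|_{Y_\sigma}.$$
Elements of $X_\sigma$ are $O(e^{-\sigma t})$ in $H^1$, so $X_\sigma\subset Z_\sigma$. Also
$$\|vw\|_{Z_{\sigma+\sigma'}}\le\|v\|_{Z_\sigma}\|w\|_{Z_{\sigma'}}.\tag{S.4}$$

We need two facts about the linear equation $(\gamma_i^{-1}\partial_t+\mathcal L)w=y$.

First, let $\sigma>0$ with $\sigma\notin\Sigma$, and let $y\in Y_\sigma$ and $w(0)\in H^1$. Then $w$ is the sum of an element of $X_\sigma$ and a combination of the modes $e^{-\gamma_i\mu_kt}\phi_k$ with $\gamma_i\mu_k<\sigma$. Both parts depend boundedly and linearly on the data. To see this, expand in eigenfunctions and apply Young's inequality to Duhamel's formula. For the finitely many slow modes, write $\int_0^t=\int_0^\infty-\int_t^\infty$.

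Second, let $y$ be $e^{-\Lambda t}$ times a polynomial with coefficients in $H$. Then there is a solution of the same form with coefficients in $D(\mathcal L)$, depending boundedly and linearly on $y$. On $\ker(\mathcal L-\Lambda/\gamma_i)$ it is found by integrating in $t$, and on the orthogonal complement by a finite Neumann series.

Choose $\sigma\in(0,\gamma_1\mu_1)$ with no integer multiple in $\Sigma$. By the first fact and the implicit function theorem, every small initial state in $H^1$ gives a small solution $C\in X_\sigma$ of the problem with $h=0$. This solution is analytic in the initial state and in $f$. We now take $f=0$.

We claim that for every $j\ge1$ we have $C=S_j+w_j$. Here $S_j$ is a finite series with exponents below $j\sigma$, and $w_j\in X_{j\sigma}$. The coefficients of $S_j$ and the remainder $w_j$ are analytic in the initial state.

For $j=1$, take $S_1=0$. Assume the claim for $j$, and substitute into the Taylor series of $Q$. By (S.4), the terms of degree greater than $j$ have a convergent sum in $Z_{(j+1)\sigma}$. In the remaining terms, which have degree at least two, every product containing $w_j$ also lies in $Z_{(j+1)\sigma}$. Thus $Q(C)$ is a finite series with exponents below $(j+1)\sigma$, plus an element of $Z_{(j+1)\sigma}$. The two linear facts now give the claim for $j+1$, together with (S.3) below $(j+1)\sigma$.

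The expansion is unique, because a nonzero finite series cannot decay faster than its leading term.

Finally, an admissible run is small in $H^1$ at some time after $\tau$. By Lemma S1, nearby runs are also small at that time, and their states depend analytically on the parameters. Restarting there proves the lemma. ∎

Let $A_{ik}$ be the coefficient of $t^0e^{-\gamma_i\mu_kt}\phi_k$ in $\hat C_i$. We call the experiment *rich* if every $A_{ik}$ is nonzero.

**Lemma S5.** *The experiment $\theta_s$ is rich for almost every $s\in\mathcal S$, and $\theta_{(a,\dots,a)}$ is rich for all but countably many $a\in(0,s^*)$.*

*Proof.* Each $A_{ik}$ is analytic on the connected open set $\mathcal S$. The remainders in the proof of Lemma S4 are also analytic, so the expansion can be differentiated at $s=0$. The derivative solves (2.1) with $Q=0$.

For this linear problem with feed $(g,h)$, the function $y=\langle C_i,\phi_k\rangle_H$ satisfies
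$$\gamma_i^{-1}y'+\mu_ky=P\phi_k(0)h_i,\qquad y(0)=P\phi_k(0)\,g_i/\mu_k.$$
Consequently,
$$A_{ik}(s)=s_i\,\frac{P\phi_k(0)}{\|\phi_k\|_H^2}\Bigl(\frac{g_i}{\mu_k}+\gamma_i\int_0^\tau e^{\gamma_i\mu_kt}h_i(t)\,dt\Bigr)+O(|s|^2).$$
The bracket is positive. So $A_{ik}$ does not vanish identically on $\mathcal S$, or on the diagonal segment. Its zeros form a null set in the first case and a countable set in the second. Take the union over $i$ and $k$. ∎

Lemma S4 proves Theorem 3.1(i). For (ii) and (iii), it remains to show that **every rich experiment with $P\notin\mathcal P_0$ is identifying**.

Fix such a $\theta$, and an admissible $\tilde\theta$ whose record agrees with $R$ on an interval after both injections. By Lemma S1 the records agree at all later times. They therefore have the same expansion.

### S4. High modes and the Péclet number

Let $\mathbb K$ be the field generated over $\mathbb Q$ by all the $\gamma_i$ and $\tilde\gamma_j$. Put $M_k=\mathbb K\mu_1+\dots+\mathbb K\mu_k$.

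By Lemma S2, the transcendence degree of $\mathbb K(\mu_1,\dots,\mu_k)$ over $\mathbb K$ is at least $k-N-\tilde N$. It rises by at most one at each step, so it fails to rise only finitely often. Hence there is $k_0$ such that
$$\mu_k\notin M_{k-1}\qquad\text{for all }k>k_0.\tag{S.5}$$

Every sum $\Lambda$ of numbers $\gamma_i\mu_k$ and $\tilde\gamma_j\mu_k$ thus has a unique representation
$$\Lambda=\Lambda_0+\sum_{k>k_0}\nu_k\mu_k,\qquad\Lambda_0\in M_{k_0},\quad\nu_k\in\mathbb K.\tag{S.6}$$
The numbers $\Lambda_0$ and $\nu_k$ are nonnegative and additive in $\Lambda$. We call $\Lambda$ *high* if $\Lambda_0=0$, and define its *weight* as $\sum\nu_k$. Weights are sums of the $\gamma_i$ and $\tilde\gamma_j$, so finitely many lie below any bound.

A sum is high exactly when all its summands are high. Keeping only the high terms of a series therefore commutes with products and derivatives. In particular, the high part $U$ of $\hat C$ satisfies (S.3), and the high part of the record is $\Psi(U(1,t))$.

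Expansion in eigenfunctions gives the following observation.

**(H)** A series annihilated by $\gamma^{-1}\partial_t+\mathcal L$ consists of constant multiples of the modes $e^{-\gamma\mu_kt}\phi_k$.

**Lemma S6.** *The series $U_i$ has no terms of weight below $\gamma_i$, and its part of weight $\gamma_i$ is*
$$V_i=\sum_{k>k_0}A_{ik}e^{-\gamma_i\mu_kt}\phi_k.$$
*If $V_i=0$, then $U_i=0$. These statements do not require richness.*

*Proof.* If $U_i=0$, there is nothing to prove. Otherwise, since $Q_i=O(|c|^2)$ is divisible by $c_i$, every weight in $Q_i(U)$ exceeds the least weight in $U_i$. So (H) applies to the part of $U_i$ of least weight. This part is therefore $V_i$. ∎

**Lemma S7.** *We have $\tilde P=P$.*

*Proof.* Write $\tilde\mu_l=\mu_l(\tilde P)$, and call the numbers $\tilde\gamma_j\tilde\mu_l$ *rates*. A rate is *hidden* if it arises for two different solutes $j$. By A.2 and Lemma S3, there are $o(m)$ hidden rates below $\gamma_1\mu_m$.

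Call an exponent in the expansion of $\tilde C$ *primitive* if it is not a sum of two or more exponents of that expansion. Every exponent of the record is a sum of primitive exponents. At a primitive exponent, the nonlinear terms of $\tilde\beta$ and $\tilde\Psi$ contribute nothing, so by (H) it is a rate. Unless it is hidden, it occurs in only one solute. It is then an exponent of the record, since the eigenfunctions equal $1$ at the outlet.

By Lemma S6, the part of the record of weight $\gamma_1$ is $V_1(1,t)$. By richness, $\gamma_1\mu_k$ is therefore an exponent of the record for every $k>k_0$.

Suppose that $\gamma_1\mu_k$ is not a rate. Then it is a sum of strictly smaller primitive exponents. Those that are not hidden are exponents of the record, and so lie in $\Sigma\cap(0,\gamma_1\mu_k)\subset M_{k-1}$. By (S.5), the sum $\zeta_k$ of the hidden ones lies in $M_k\setminus M_{k-1}$.

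These $\zeta_k$ are linearly independent over $\mathbb K$. Those with $k\le m$ lie in the span of $o(m)$ hidden rates, so there are $o(m)$ of them. Thus $\gamma_1\mu_k$ is a rate for a set of $k$ of density one. Lemma S3, with $\vartheta^2=\gamma_1/\tilde\gamma_j$ for some $j$, now gives $\tilde P=P$. ∎

The two experiments therefore share the operator $\mathcal L$, and Lemma S6 applies to both.

### S5. Recovery of the isotherm and the detector

For $z\notin\operatorname{spec}\mathcal L$, define $\rho(z,v)=\bigl[(\mathcal L-z)^{-1}v\bigr](1)$.

**Lemma S8.** *Let $\chi\in C[0,1]$. Along a sequence $k\to\infty$, let the real numbers $z_k$ stay at least a fixed positive distance from $\operatorname{spec}\mathcal L$.*

*(i) If $z_k=\mu_k+d$ with $d>0$ fixed, then $\rho(z_k,\chi\phi_k)\to-d^{-1}\int_0^1\chi\,dx$.*

*(ii) If $z_k/\mu_k$ has a finite positive limit different from $1$, then $\rho(z_k,\chi\phi_k)\to0$.*

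*Proof.* Write $\chi\phi_k=\sum_lv_{kl}\phi_l$. The sums $\sum_lv_{kl}^2$ are bounded, and
$$\rho(z_k,\chi\phi_k)=\sum_l\frac{v_{kl}}{\mu_l-z_k}.$$
Let $\mu_{l_k}$ be an eigenvalue nearest to $z_k$. For $l\ne l_k$,
$$|\mu_l-z_k|\ge\tfrac12|\mu_l-\mu_{l_k}|\ge K^{-1}l_k|l-l_k|.$$
By the Cauchy–Schwarz inequality, these terms contribute $O(1/l_k)$. For the remaining term,
$$v_{kl_k}=2\int_0^1\chi(x)\cos\bigl(\omega_k(1-x)\bigr)\cos\bigl(\omega_{l_k}(1-x)\bigr)\,dx+o(1).$$
In case (i), $l_k=k$ eventually. In case (ii), $|\omega_{l_k}-\omega_k|\to\infty$. The Riemann–Lebesgue lemma gives both limits. ∎

The next lemma separates the solutes from one another and from the detector.

**Lemma S9.** *Let $J\subset(0,\infty)$ be finite, let $m\ge2$, and let $\gamma^{(1)},\dots,\gamma^{(m)}\in J$. For distinct $k_1,\dots,k_m>k_0$, put $\Lambda=\sum_j\gamma^{(j)}\mu_{k_j}$. Call the tuple nonresonant if $\Lambda/\gamma\notin\operatorname{spec}\mathcal L$ for all $\gamma\in J$. Nonresonant tuples exist. If real numbers $x_\gamma$ and $y$ satisfy*
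$$\sum_{\gamma\in J}x_\gamma\,\rho(\Lambda/\gamma,\ \phi_{k_1}\cdots\phi_{k_m})+\frac y\Lambda=0\tag{S.7}$$
*for every nonresonant tuple, then $x_{\gamma^{(1)}}=0$.*

*Proof.* Fix distinct $k_3,\dots,k_m>k_0$, and put $\chi_0=\phi_{k_3}\cdots\phi_{k_m}$, with $\chi_0=1$ if $m=2$. Then $\chi_0(1)=1$ and $\chi_0'(1)=0$. Two integrations by parts give
$$\mu_l\int_0^1\phi_l\chi_0\,dx=P-\phi_l(0)\chi_0'(0)-\int_0^1\phi_l\,(P\chi_0'+\chi_0'')\,dx.$$
The last integral tends to zero, and $\phi_l(0)=(-1)^{l-1}e^{-p}$. Hence $\int\phi_l\chi_0\ne0$ for all large $l$ of at least one parity.

Choose $|J|$ such indices, all larger than $k_0,k_3,\dots,k_m$, as candidates for $k_2$. They give $|J|$ distinct values of $d=\sum_{j\ge2}\gamma^{(j)}\mu_{k_j}$.

Now let $k_1\to\infty$. For each $\gamma\in J\setminus\{\gamma^{(1)}\}$, the $|J|$ candidate values of $\Lambda/\gamma$ differ from one another by fixed nonzero amounts. The gaps of the spectrum tend to infinity. So, for a small fixed $\eta>0$ and large $k_1$, at most one of these values lies within $\eta$ of the spectrum.

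There are only $|J|-1$ such $\gamma$. Some candidate therefore keeps distance $\eta$ for all of them, and along a subsequence it is the same candidate. For the remaining index we have $\Lambda/\gamma^{(1)}=\mu_{k_1}+d/\gamma^{(1)}$, which also stays away from the spectrum.

These tuples are nonresonant. By Lemma S8, the limit of (S.7) along them is
$$-x_{\gamma^{(1)}}\,\frac{\gamma^{(1)}}d\int_0^1\phi_{k_2}\chi_0\,dx=0.\qquad∎$$

**Completion of the proof of Theorem 3.1.** Delete from $\tilde\beta$ and $\tilde\Psi$ every solute with $\tilde U_j=0$, by setting its variable to zero. This changes neither the equations for $\tilde U$ nor the high part of the record.

Label each solute by its number $\gamma$. Let $I$ be the set of labels of $\theta$, and $\tilde I$ the set of remaining labels of $\tilde\theta$. Put $U_\gamma=V_\gamma=0$ for $\gamma\notin I$, and similarly for $\tilde\theta$. By richness and Lemma S6,
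$$I=\{\gamma:V_\gamma\ne0\},\qquad\tilde I=\{\gamma:\tilde V_\gamma\ne0\}.\tag{S.8}$$

Give the variable $c_\gamma$ weight $\gamma$. We prove the following by induction on the weight $\nu$.

1. For every $\gamma$, the parts of weight $\nu$ of $U_\gamma$ and $\tilde U_\gamma$ agree.
2. Each monomial of degree at least two and weight $\nu$, in the variables indexed by $I\cap\tilde I$, has the same coefficient in $\Psi$ as in $\tilde\Psi$. It also has the same coefficient in $Q_\gamma$ as in $\tilde Q_\gamma$, for each $\gamma\in I\cap\tilde I$.

Assume both statements for all weights below $\nu$. By (S.8), the set $J=I\cap(0,\nu)$ equals $\tilde I\cap(0,\nu)$.

Let $W_\gamma$ be the part of weight $\nu$ of $U_\gamma-\tilde U_\gamma$. By Lemma S6, $W_\gamma=0$ for $\gamma>\nu$, and $W_\nu=V_\nu-\tilde V_\nu$. For $\gamma\in J$, let $f_\gamma$ collect the terms of $Q_\gamma-\tilde Q_\gamma$ of weight $\nu$. Let $\psi$ collect the nonlinear terms of $\Psi-\tilde\Psi$ of weight $\nu$. These are polynomials in the variables indexed by $J$.

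For $|\alpha|\ge2$, the part of weight $\nu$ of $U^\alpha$ involves only parts of $U$ of smaller weight. It is therefore the same for $U$ and $\tilde U$. It vanishes if $c^\alpha$ has weight above $\nu$, and equals $V^\alpha$ if $c^\alpha$ has weight $\nu$. Monomials of smaller weight have equal coefficients by induction. Subtracting the equations and the records, we obtain
$$(\gamma^{-1}\partial_t+\mathcal L)W_\gamma=-\partial_tf_\gamma(V),\qquad\gamma\in J,\tag{S.9}$$
$$\sum_{\gamma\in J}W_\gamma(1,t)+(V_\nu-\tilde V_\nu)(1,t)+\psi(V(1,t))=0.\tag{S.10}$$

Suppose that the $f_\gamma$ and $\psi$ are not all zero. Among their monomials, choose one of **largest** degree,
$$c^\alpha=c_{\gamma^{(1)}}\cdots c_{\gamma^{(m)}},\qquad m\ge2.$$
Let $x_\gamma$ and $y$ be its coefficients in $f_\gamma$ and $\psi$. Take a nonresonant tuple, with $\Lambda=\sum_j\gamma^{(j)}\mu_{k_j}$.

Consider a product of at most $m$ terms of the series $V_\gamma$ that has exponent $\Lambda$. By the uniqueness in (S.6), it has exactly one factor with each index $k_j$, and that factor belongs to the solute $\gamma^{(j)}$. So among the monomials present, only $c^\alpha$ contributes at $\Lambda$. The coefficient of $e^{-\Lambda t}$ in $V^\alpha$ is
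$$M\phi_{k_1}\cdots\phi_{k_m},\qquad M=\alpha!\prod_jA_{\gamma^{(j)},k_j}\ne0.$$
By (S.9) and nonresonance, the coefficient of $e^{-\Lambda t}$ in $W_\gamma(1,t)$ is
$$\Lambda Mx_\gamma\,\rho(\Lambda/\gamma,\ \phi_{k_1}\cdots\phi_{k_m}).$$
The series $V_\nu-\tilde V_\nu$ has no term at $\Lambda$, because each of its exponents involves only one index $k$. Thus the coefficient of $e^{-\Lambda t}$ in (S.10), divided by $\Lambda M$, gives (S.7).

Any factor of $c^\alpha$ may be listed first. Lemma S9 therefore gives $x_\gamma=0$ whenever $c_\gamma$ divides $c^\alpha$. The other $x_\gamma$ vanish because $c_\gamma$ divides $f_\gamma$. Then (S.7) gives $y=0$, which contradicts the choice of $c^\alpha$. This proves statement 2.

For $\gamma\in J$, equation (S.9) is now homogeneous. Since $\gamma\ne\nu$, observation (H) gives $W_\gamma=0$. Then (S.10) and $\phi_k(1)=1$ give $V_\nu=\tilde V_\nu$. This proves statement 1 and completes the induction.

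By (S.8), $I=\tilde I$. All Taylor coefficients of the two isotherms, and of the two detectors, agree in these variables. Together with Lemma S7, this shows that $\theta$ is identifying. ∎

### S6. Proof of Theorem 3.2

*(i)* By Lemma S1, the map $\theta\mapsto R_\theta\in C(\mathcal T)$ is continuous, so its image is compact. Approximating this image by a finite net shows that
$$\frac1n\sum_l\bigl(r_l-R_\theta(t_l)\bigr)^2-\frac1n\sum_l\epsilon_l^2\ \longrightarrow\ \ell(\theta)=\frac1{|\mathcal T|}\int_{\mathcal T}(R_\theta-R_{\theta^*})^2\,dt,$$
uniformly on $\Theta$, in probability.

Since $\theta^*$ is identifying, $\ell$ is positive on the compact set $\{d\ge\delta\}$. It is therefore at least some $3\eta>0$ there. The open set $\{\ell<\eta\}$ contains $\theta^*$, and so has positive prior mass. With probability tending to one,
$$\Pi(d\ge\delta\mid r)\le\frac{e^{-\lambda n\eta}}{\Pi(\ell<\eta)}.$$

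*(ii)* We use a dimension count in the spirit of Mandache (2001), with the antipodal argument of DeVore, Howard and Micchelli (1989).

Admissibility follows from Lemma S4. By Lemma S1 and the compactness of $\mathcal T$, for small $\varepsilon$ the records $R_f$ with $f\in\mathcal F_\varepsilon$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\mathcal T$. Their $j$th Chebyshev coefficients are therefore bounded by $Ke^{-\eta j}$, for some $\eta>0$.

The maps $f=(c_1^2w(c),0,\dots,0)$, with $w$ a real polynomial of degree at most $m$, form a space of dimension $D\ge m^N/N!$. On its sphere $\sup_{\mathcal B}|f|=\varepsilon$, the first $D-1$ Chebyshev coefficients of $R_f-R_{-f}$ define a continuous odd map to $\mathbb R^{D-1}$. By the Borsuk–Ulam theorem, it vanishes at some $f$. For this $f$,
$$\sup_{\mathcal T}|R_f-R_{-f}|\le Ke^{-\eta D},\qquad \sup_B|f|\ge\varepsilon e^{-K(m+2)}.$$
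The second bound is Bernstein's growth inequality for polynomials, applied in each variable on a cube inside $B$.

Choose $m$ of order $(\log n)^{1/N}$ so that the first bound is at most $1/n$. The Kullback–Leibler divergence between the data under $f$ and under $-f$ is then at most $1/(2n\sigma_\epsilon^2)$. By Le Cam's two-point inequality, the maximal risk is at least $\frac14\sup_B|f|$ for large $n$. ∎

### S7. Proof of Proposition 4.1

Let $G=\operatorname{diag}(G_i)$ and $c\ge0$. Consider one site, drop its index, and let $J$ be the Jacobian of its contribution to $q$. For $z\in\mathbb R^N$, put
$$y_i=\sqrt{G_ia_i}\,z_i,\qquad w_i=\frac{b_ic_i}{(1+b\cdot c)\,v_i},\qquad\vartheta=w\cdot v=\frac{b\cdot c}{1+b\cdot c}.$$
Since $|w|\le\vartheta/\min_iv_i$, we have
$$(w\cdot y)(v\cdot y)\le\tfrac12\bigl(w\cdot v+|w||v|\bigr)|y|^2\le\kappa\vartheta|y|^2.$$
Therefore
$$z^TGJz=(1-\vartheta)\bigl(|y|^2-(w\cdot y)(v\cdot y)\bigr)\ge(1-\vartheta)(1-\kappa\vartheta)|y|^2\ge-\frac{(\kappa-1)^2}{4\kappa}|y|^2.$$
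Summing over the sites and using (4.1), we find $\delta>0$ such that
$$z^TG\beta'(c)z\ge\delta|z|^2\qquad\text{for all }c\ge0.\tag{S.11}$$
The matrix $\beta'$ is also bounded for $c\ge0$. Choose a connected neighborhood $\Omega$ of the orthant on which A.1 holds and each $\beta_i/c_i$ is positive.

Solutions with nonnegative data remain nonnegative. Indeed, for almost every $t$,
$$\frac d{dt}\int_0^1\beta_i(C)^-\,dx=\int_{\{C_i<0\}}\partial_x(PC_i-\partial_xC_i)\,dx\le0.$$
The inequality holds because, on each component of $\{C_i<0\}$, the flux $PC_i-\partial_xC_i$ is nonnegative at the left end and nonpositive at the right end.

On each interval where $h$ is $C^1$, the function $v=C-h$ solves
$$\beta'(C)v_t+\mathcal Lv=-\beta'(C)h'.$$
Let $\mathcal E=\frac12\sum_iG_i\|\mathcal L^{1/2}v_i\|_H^2$. Testing with $Gv_t$ and using (S.11) gives
$$\mathcal E'+\tfrac\delta2\|v_t\|_H^2\le K|h'|^2.$$
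Together with the equation, this bounds $C$ in $E_T$, uniformly for bounded nonnegative doses.

The set of nonnegative doses with a solution on $[0,T]$ is relatively open by Lemma S1. It is closed by this bound and the compact embedding of $E_T$ in the continuous functions. So it is all of $[0,\infty)^N$. For $t>\tau$ we have $\mathcal E\le K\|\mathcal Lv\|_H^2\le K\|v_t\|_H^2$. Hence $\mathcal E$ decays exponentially, which proves A.4.

In gradient elution, the same sign argument keeps $\varphi$ in $[\varphi_0,\varphi_1]$. The Jacobian of the enlarged system is block triangular, and its off-diagonal block, a multiple of $\partial_\varphi q$, is bounded. A sufficiently large weight $G_0$ for the modifier gives (S.11) again, and the rest of the proof is unchanged. ∎
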